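# How many random features does representative selection need? Sharp rates for the MoSSaRT programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based representative selection becomes tractable when the feature map is replaced by $r$ random Fourier features. The available guarantee for this replacement involves unknown norms of the optimizers and says little when $r$ is below the number of samples $n$. We determine the worst-case error of the optimal value up to absolute constants. Let $\lambda$ be the weight of the row-sparsity penalty and $\kappa=n/\lambda^2$. For the quadratic loss, the error per sample has order $\sqrt{\log n/r}+\kappa/r$. Accuracy $\varepsilon$ therefore takes $\log n/\varepsilon^2+\kappa/\varepsilon$ features, whereas general-purpose bounds scale as $\kappa\log n/\varepsilon^2$. Both terms are unavoidable for the Gaussian and Laplacian kernels. Up to logarithms, the upper bound also holds for the true cost of the computed solution. For the $\ell_1$ loss, the worst-case order over stationary kernels is $\sqrt{\kappa\log n/r}$, so the robust loss provably needs more features.

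*Keywords:* Representative selection; Random Fourier features; Reproducing kernel Hilbert spaces; Group sparsity

## 1. Introduction

A large collection is easier to store, label and inspect once it has been reduced to a few of its own members. One convex way to find them is to reconstruct every sample from the collection and penalize the rows of the coefficient matrix [2]. Sedghi, Georgiopoulos and Atia [1] carried this idea to corrupted manifold data. Their method, MoSSaRT, emulates a Reproducing Kernel Hilbert Space (RKHS) by $r$ random Fourier features and measures the residual in the $\ell_1$-norm.

Their main result [1, Theorem 1] states that the proxy and true optimal values differ by less than

$$c_1(n\tau+c_2n^2\tau^2)\quad\text{with probability at least }1-2e^{-r\tau^2/32}.\tag{1}$$

The argument first treats a quadratic objective and then passes to the $\ell_1$-norm. The factors $c_1,c_2$ depend on the optimizers. Even if they are of order one, (1) exceeds the trivial bound $O(n)$ unless $r\gtrsim n$, while the method is meant for $r\ll n$. This paper finds the actual error of both objectives in that regime.

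### 1.1. Summary of contributions

Let $\kappa=n/\lambda^2$. Under the quadratic loss, an isolated group of identical samples receives a representative exactly when it has more than $\lambda^2$ members. Thus $\kappa$ measures how many groups the program can resolve. We make three contributions.

First, for every dataset, the optimal value of the quadratic program is approximated within $Cn(\sqrt{\log n/r}+\kappa/r)$, where $C$ is absolute (Theorem 1). The term of order $r^{-1/2}$ does not depend on the penalty. Comparing the two objectives uniformly cannot give this rate (Remark 4).

Second, every minimizer of the quadratic proxy is nearly optimal in the RKHS, at the same rate up to logarithms (Theorem 2). Both results have relative-error versions (Corollary 1). No sparsity, incoherence or eigenvalue condition is assumed.

Third, we prove matching lower bounds for the optimal values (Theorem 4). For the $\ell_1$ program we identify the correct limit and show that the error is at most $Cn\sqrt{\kappa\log n/r}$ for $\kappa\ge1$ (Theorem 3). That upper bound uses standard tools. The new point is that it is attained, which separates the two losses.

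### 1.2. Related work

We know of no sharper guarantee for these programs than (1). The nearest results fall into three classes: kernel approximation, sketched regression, and sample average approximation.

Random Fourier features were introduced in [3]. Their uniform error is studied in [4], their spectral error in [5], and their relative error on distances in [6]. These works control the kernel itself and do not address row-sparse programs.

In sketched regression, Sarlós [7] showed that $O(d/\varepsilon)$ rows suffice, up to logarithms, for least squares in $d$ variables. This is the closest precedent for our term $\kappa/\varepsilon$, but here $d=n$. The Lasso bounds of [8] involve sparsity and restricted eigenvalues. Preserving all spans of $k$ columns takes about $k\log n/\varepsilon^2$ Gaussian projections in [9]. The closest work without such conditions is by Mai et al. [10]. They obtain relative error $\varepsilon$ for the normalized Lasso with $O(\log d/(\lambda\varepsilon)^2)$ Gaussian rows, and prove that $\Omega(\log(\lambda d)/\lambda^2)$ rows are necessary. The same order serves as the baseline in the recent paper [11]. Their $\lambda^{-2}$ plays the role of our $\kappa$. Their target vector is arbitrary, whereas our targets are the dictionary elements themselves. This is what lets us detach $\kappa$ from $\varepsilon^{-2}$ and, for the optimal value, from $\log n$.

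Bounds for sample averages over $\ell_1$-type balls [12,13] scale as the radius times $\sqrt{\log n/r}$, which again corresponds to $\kappa\log n/\varepsilon^2$ features. The dimension-free bounds of [14] depend on the Euclidean norms of the sampled vectors, which are of order $\sqrt n$ here.

Our proof borrows repeated random halving from Talagrand's work on subspaces of $L_1$ [15]. The lower bounds use the classical device of a change of measure.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the usual Frobenius norm. The $i$th row of $\Theta$, written as a column vector, is $\theta^i$, and $\Omega(\Theta)=\sum_i\|\theta^i\|$. The letters $c,C$ denote positive absolute constants that may change between lines. For $\delta\in(0,1)$, we put $L_0=\log(4/\delta)$ and $L=\log(12n/\delta)$.

## 2. Proposed approach

We regard the optimal value as a function of the distribution of the features.

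**Data Model 1.** The points $x_1,\dots,x_n$ are arbitrary and may be corrupted. The kernel $k$ is real, continuous, stationary and positive definite, with $k(x,x)=1$ and Gram matrix $K$. Let $\zeta$ follow its spectral measure, and let $\beta$ be independent and uniform on $[0,\pi]$. Denote by $P$ the law of the vector $g$ with entries
$$g_i=\sqrt2\sin(\zeta^Tx_i+\beta).$$
Then $\mathbb E gg^T=K$. Let $P_r$ be the empirical law of independent copies $g^{(1)},\dots,g^{(r)}$, and put $\hat K=\mathbb E_{P_r}gg^T$.

For $\lambda>0$, $\Theta\in\mathbb R^{n\times n}$ and any law $Q$ on the cube $[-\sqrt2,\sqrt2]^n$, define

$$f_2(Q,\Theta)=\tfrac12\mathbb E_Q\|g-\Theta^Tg\|^2+\lambda\Omega(\Theta),\qquad V(Q)=\min_\Theta f_2(Q,\Theta),$$

$$f_1(Q,\Theta)=\mathbb E_Q\|g-\Theta^Tg\|_1+\lambda\Omega(\Theta),\qquad W(Q)=\min_\Theta f_1(Q,\Theta).$$

We write $V,W$ for the true values, at $Q=P$, and $\hat V,\hat W$ for the proxy values, at $Q=P_r$.

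If $\varphi$ is the RKHS feature map, the loss in $f_2(P,\Theta)$ equals $\frac12\sum_t\|\varphi(x_t)-\sum_i\theta_{it}\varphi(x_i)\|_{\mathcal H}^2$. Up to the factor $\frac12$, this is the objective expanded in [1, Eq. (10)]. The MoSSaRT objective [1, Eq. (3)], with penalty weight $\sqrt r\lambda$, is $\sqrt r f_1(P_r,\Theta)$.

Taking $\Theta=0$ gives $V(Q)\le n$ and $W(Q)\le\sqrt2n$. The minimizers therefore lie in a fixed compact set, and $V(Q)$ is a continuous function of $\mathbb E_Qgg^T$.

**Remark 1.** The scaling in $f_1$ is necessary. The $\ell_1$-norm of the feature vector in [1] grows like $\sqrt r$. For $n=1$ and a fixed weight $\lambda$, the unscaled proxy value thus tends to $\lambda$. Its RKHS counterpart $\min\{\lambda,\|\varphi(x_1)\|_1\}$ depends on the basis, and equals $\min\{\lambda,1\}$ in a basis containing $\varphi(x_1)$. So (1) cannot hold literally for that program with constants independent of $r$. The correct limit is $W$.

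**Remark 2.** An entrywise $\ell_1$ penalty is also allowed in [1], but its true objectives are degenerate. All the $g_i$ have the same $L_p(P)$-norm, so $\|g_t-\theta^Tg\|_{L_p}\ge(1-\|\theta\|_1)_+\|g_t\|_{L_p}$. A multiple of the identity is then optimal for every dataset. We therefore study the group penalty $\Omega$.

Our method transfers a dual certificate from one feature law to another. Sampling perturbs the dual constraints, and repairing them by a scalar rescaling costs $n\sqrt{\kappa\log n/r}$. We instead shrink the certificate along its directions of large variance. Because the data represent themselves, these directions carry little of the dual objective.

### 2.1. Feature complexity and scalability

The table lists the numbers of features that suffice at a fixed confidence level when $\kappa\ge1$. The notation $\tilde O$ hides logarithms. The two additive bounds for optimal values are optimal in the range of Theorem 4.

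| Quantity | Additive error $\varepsilon n$ | Relative error $\varepsilon$ |
|---|---|---|
| Quadratic loss, optimal value | $O(\log n/\varepsilon^2+\kappa/\varepsilon)$ | $O(\sqrt\kappa\log n/\varepsilon^2+\kappa/\varepsilon)$ |
| Quadratic loss, true cost of the proxy solution | $\tilde O(1/\varepsilon^2+\kappa/\varepsilon)$ | $\tilde O(\sqrt\kappa/\varepsilon^2+\kappa/\varepsilon)$ |
| $\ell_1$ loss, optimal value | $O(\kappa\log n/\varepsilon^2)$ | not treated |

## 3. Theoretical analysis

Besides Hoeffding's inequality, we use three known results.

**(F1)** [16]. Let $v_j$ be fixed vectors, $\Gamma=\sum_jv_jv_j^T$, and $\epsilon_j$ independent uniform signs. With probability at least $1-e^{-u}$, we have $\|\sum_j\epsilon_jv_j\|^2\le2\operatorname{tr}\Gamma+3u\|\Gamma\|$.

**(F2)** (Bernstein's inequality for vectors [17]). Let $Z_1,\dots,Z_r$ be independent copies of a vector $Z$ with $\|Z\|\le R$. With probability at least $1-2e^{-u}$,
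$$\Big\|\frac1r\sum_jZ_j-\mathbb EZ\Big\|\le C\Big(\sqrt{u\,\mathbb E\|Z\|^2/r}+Ru/r\Big).$$

**(F3)** ([18, Theorem 1.1], with its accuracy parameter fixed). Let $s\ge1$ and $r\ge Cs\log(en)\log^2(2s)$. With probability at least $1-2e^{-cr/s}$, we have $|v^T(\hat K-K)v|\le\frac12$ for all $v$ with $\|v\|_1^2\le s$ and $v^TKv\le1$.

We begin with weak duality in a form that tolerates violated constraints.

**Lemma 1.** *Let $g\sim Q$, and let $h$ be a bounded random vector on the same probability space. Suppose $\gamma\ge0$ and $\|\mathbb E[g_ih]\|\le(1+\gamma)\lambda$ for all $i$. Then*
$$(1+\gamma)V(Q)\ge\mathbb E\langle h,g\rangle-\tfrac12\mathbb E\|h\|^2.$$
*If also $\|h\|_\infty\le1$, then $(1+\gamma)W(Q)\ge\mathbb E\langle h,g\rangle$.*

**Proof.** For every $\Theta$,
$$\mathbb E\langle h,\Theta^Tg\rangle=\sum_i\langle\mathbb E[g_ih],\theta^i\rangle\le(1+\gamma)\lambda\Omega(\Theta).$$
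Put $\rho=g-\Theta^Tg$. Combine the display with $\frac12\|\rho\|^2\ge\langle h,\rho\rangle-\frac12\|h\|^2$, or with $\|\rho\|_1\ge\langle h,\rho\rangle$. □

We call $h$ *feasible* if the hypothesis holds with $\gamma=0$. For example, $h=g/\sqrt\kappa$ is feasible for $P$, because $|K_{it}|\le1$. Hence

$$V\ge\frac n{2\sqrt\kappa}=\frac{\lambda\sqrt n}2\qquad(\kappa\ge1).\tag{2}$$

The next lemma is where self-representation enters.

**Lemma 2.** *Let $\Theta$ minimize $f_2(Q,\cdot)$. Define $\rho=g-\Theta^Tg$, $a_i=\mathbb E_Q[g_i\rho]$, and*
$$M=\mathbb E_Qg\rho^T,\qquad\Sigma=\mathbb E_Q\rho\rho^T,\qquad B=\sum_{\theta^i\ne0}\frac{\theta^i(\theta^i)^T}{\|\theta^i\|}.$$
*Then:*

*(a) $\|a_i\|\le\lambda$, and $a_i=\lambda\theta^i/\|\theta^i\|$ whenever $\theta^i\ne0$.*

*(b) $M=\Sigma+\lambda B$, and $V(Q)=\frac12\operatorname{tr}\Sigma+\lambda\operatorname{tr}B=\operatorname{tr}M-\frac12\operatorname{tr}\Sigma$.*

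*(c) The matrices $M,\Sigma,\lambda B$ are positive semidefinite, with Frobenius norms at most $\lambda\sqrt n$.*

*(d) $\mathbb E_Q\|\rho\|^4\le12nV(Q)$.*

**Proof.** Part (a) is the first-order optimality condition. Since $g=\rho+\sum_ig_i\theta^i$, we get $M=\Sigma+\sum_i\theta^ia_i^T=\Sigma+\lambda B$. Together with $\operatorname{tr}B=\Omega(\Theta)$, this proves (b).

The rows of $M$ are the $a_i$, so $\|M\|_F\le\lambda\sqrt n$. Both summands of $M$ are positive semidefinite, so $\operatorname{tr}(\Sigma B)\ge0$, and (c) follows.

For (d), write $\|\rho\|^2=\langle\rho,g\rangle-\sum_ig_i\langle\theta^i,\rho\rangle$. Cauchy–Schwarz and $g_i^2\le2$ give
$$\|\rho\|^4\le4n\|\rho\|^2+4(\operatorname{tr}B)\,\rho^TB\rho.$$
The expectation of the right side is at most $8nV(Q)+4(V(Q)/\lambda)\|B\|_F\|\Sigma\|_F\le12nV(Q)$. □

We now measure the effect of discarding half of the features.

**Lemma 3.** *Let $Q$ be the empirical law of fixed points $y_1,y_1',\dots,y_m,y_m'$ of the cube. Keep one point of each pair, uniformly and independently, and let $Q'$ be the resulting empirical law. Write $v=V(Q)$ and let $u>0$. With probability at least $1-e^{-u}$,*
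$$\sqrt{V(Q')}\le\sqrt v+\sqrt{3nu/(2m)}.\tag{3}$$
*With probability at least $1-3ne^{-u}$,*
$$V(Q')\ge v-9\sqrt{\frac{nvu}m}-\frac{4v^2}{\lambda^2m}.\tag{4}$$

**Proof.** Use the notation of Lemma 2 for $Q$. For a vector-valued function $X$,
$$\Delta X:=\mathbb E_{Q'}X-\mathbb E_QX=\sum_j\epsilon_jv_j,\qquad v_j=\frac{X(y_j)-X(y_j')}{2m},$$
and
$$\sum_jv_jv_j^T\preceq\frac1m\mathbb E_QXX^T.\tag{5}$$
For scalar $X$, Hoeffding's inequality therefore gives, with probability at least $1-e^{-u}$,
$$\Delta X\le\sqrt{2u\,\mathbb E_QX^2/m}.\tag{6}$$
Take $X=\frac12\|\rho\|^2$. By Lemma 2(d), $V(Q')\le f_2(Q',\Theta)\le v+\sqrt{6nvu/m}$, which implies (3).

For (4) we may assume $v>0$. Define
$$s=\lambda^2\sqrt{\frac{nm}{vu}},\qquad S=(I+M/s)^{-1},\qquad h=S\rho.$$
Then $0\preceq S\preceq I$, $\;S\Sigma S\preceq SMS\preceq M$, $\;\|SMS\|\le s/4$, and $\operatorname{tr}M\le2v$.

*The constraints.* We have $\mathbb E_{Q'}[g_ih]=b_i+\xi_i$, where $b_i=Sa_i$ and $\xi_i=\Delta(g_ih)$. The shrinkage creates slack:
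$$\lambda^2\ge\|a_i\|^2=\|b_i+Mb_i/s\|^2\ge\|b_i\|^2+\frac2s\,b_i^TMb_i.$$
Note that $\mathbb E_Q[g_i^2hh^T]\preceq2SMS$. By (5), (6) and (F1), outside an event of probability $2ne^{-u}$, every $i$ satisfies
$$\langle b_i,\xi_i\rangle\le2\sqrt{\frac{u\,b_i^TMb_i}m}\le\frac{b_i^TMb_i}s+\frac{su}m,\qquad\|\xi_i\|^2\le\frac{8v+\frac32su}m.$$
The slack absorbs the terms $b_i^TMb_i/s$, leaving
$$\|b_i+\xi_i\|^2\le\lambda^2+\frac{8v+4su}m.$$
Thus Lemma 1 applies to $Q'$ with $\gamma=(4v+2su)/(\lambda^2m)$.

*The objective.* Let $Y=\langle h,g\rangle-\frac12\|\rho\|^2$. Since $\|h\|\le\|\rho\|$, Lemma 1 gives $(1+\gamma)V(Q')\ge\mathbb E_{Q'}Y$. By Lemma 2(b,c),
$$\mathbb E_QY=v-\operatorname{tr}((I-S)M)\ge v-\frac{\|M\|_F^2}s\ge v-\sqrt{\frac{nvu}m}.$$
Moreover, $\mathbb E_QY^2\le4n\operatorname{tr}\Sigma+\frac12\mathbb E_Q\|\rho\|^4\le14nv$. Applying (6) to $-Y$ gives $\mathbb E_{Q'}Y\ge v-7\sqrt{nvu/m}$, outside an event of probability $e^{-u}$. Consequently,
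$$V(Q')\ge v-7\sqrt{nvu/m}-\gamma v.$$
Since $\gamma v=4v^2/(\lambda^2m)+2\sqrt{nvu/m}$, this is (4). □

**Theorem 1.** *For every dataset, every $\lambda>0$ and every $r\ge1$, with probability at least $1-\delta$,*
$$-C\left(\sqrt{\frac{nVL}r}+\frac{V^2}{\lambda^2r}\right)\le\hat V-V\le C\left(\sqrt{\frac{nVL_0}r}+\frac{nL_0}r\right).\tag{7}$$
*In particular, on this event,*
$$|\hat V-V|\le Cn\min\left\{1,\ \sqrt{\frac Lr}+\frac\kappa r\right\}.\tag{8}$$

**Proof.** Extend the features to an infinite independent sequence, and let $V_j=V(P_{2^jr})$. Then $V_0=\hat V$. By continuity and the strong law of large numbers, $V_j\to V$ almost surely.

Swapping $g^{(i)}$ with $g^{(m+i)}$ independently at random, for $i\le m$, preserves both $P_{2m}$ and the law of the sample. Lemma 3 therefore applies to the pair $(P_{2m},P_m)$. At $m=2^jr$, use (3) with $u=(j+1)L_0$ and (4) with $u=(j+1)L$. The total failure probability is at most $2\sum_{j\ge0}(\delta/4)^{j+1}\le\delta$.

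The series $\sum_j\sqrt{(j+1)2^{-j}}$ converges, so summing (3) gives
$$\sqrt{V_j}\le\sqrt V+C\sqrt{nL_0/r}\qquad\text{for all }j.$$
The case $j=0$ is the right inequality in (7).

If $V\le nL/r$, the left inequality follows from $\hat V\ge0$. Otherwise $V_j\le CV$ for all $j$, and summing (4) gives
$$V-\hat V=\sum_{j\ge0}(V_{j+1}-V_j)\le C\sum_{j\ge0}\left(\sqrt{\frac{nV(j+1)L}{2^jr}}+\frac{V^2}{\lambda^22^jr}\right).$$
This proves (7). Finally, (8) follows from $0\le V,\hat V\le n$. □

**Remark 3.** Taking $\Theta=0$ and $\Theta=I$ shows that $V\le n\min\{1,\lambda\}$. With $\tau=\sqrt{L/r}$, Theorem 1 thus gives a bound of the form (1) with $c_1$ absolute and $c_2=1/(L\max\{1,\lambda^2\})$. The $\log n$ in $L$ is also the price of the union bound over kernel entries invoked in [1]. Our proof uses only $|g_i|\le\sqrt2$, so it covers any bounded random features.

Close optimal values do not by themselves make the computed solution good. The next result supplies this guarantee.

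**Theorem 2.** *Let $\kappa\ge1$ and $\bar V=\max\{V,\hat V\}$, so that $\bar V\le n$. With probability at least $1-\delta$, every minimizer $\hat\Theta$ of $f_2(P_r,\cdot)$ satisfies*
$$f_2(P,\hat\Theta)-V\le C\left(\sqrt{\frac{n\bar VL}r}+\frac{\bar V^2L\log^2(2r)}{\lambda^2r}\right).$$

**Proof.** Use the notation of Lemma 2 for $P$, and let $\hat B$ be the matrix that the lemma associates with $\hat\Theta$. Put $D=\hat\Theta-\Theta$, $\;\xi_i=\mathbb E_{P_r}[g_i\rho]-a_i$, and
$$G=\sum_i\big(\lambda\|\hat\theta^i\|-\langle a_i,\hat\theta^i\rangle\big)\ge0.$$
Expanding both objectives around $\Theta$ gives
$$f_2(P,\hat\Theta)-V=\tfrac12\operatorname{tr}(D^TKD)+G,\tag{9}$$
$$\tfrac12\operatorname{tr}(D^T\hat KD)+G\le\sum_i\langle\xi_i,\hat\theta^i-\theta^i\rangle.\tag{10}$$

Let $\tau=\sqrt{L/r}$ and $w_i=a_i/\lambda$. By (2), $\|\rho\|\le\sqrt{2n}+\sqrt2V/\lambda\le CV/\lambda$. By (F2), outside an event of probability $\delta/3$, every $i$ satisfies
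$$\|\xi_i\|\le C(\tau\sqrt V+\tau^2V/\lambda),\qquad|\langle\xi_i,w_i\rangle|\le C(\tau\|\Sigma^{1/2}w_i\|+\tau^2V/\lambda).$$
Let $e$ be any unit vector. We have $\|\Sigma\|\le2V$ and $\|e-w_i\|^2\le2(1-\langle w_i,e\rangle)\le4$. Splitting $e=w_i+(e-w_i)$ gives
$$\begin{aligned}|\langle\xi_i,e\rangle|&\le C\big(\tau\|\Sigma^{1/2}e\|+\tau\sqrt V\,\|e-w_i\|+\tau^2V/\lambda\big)\\&\le C\tau\|\Sigma^{1/2}e\|+\tfrac12(\lambda-\langle a_i,e\rangle)+C\tau^2V/\lambda.\end{aligned}\tag{11}$$
By Cauchy–Schwarz and Lemma 2, applied to both $P$ and $P_r$,
$$\sum_i\|\Sigma^{1/2}\hat\theta^i\|\le\big(\operatorname{tr}\hat B\cdot\operatorname{tr}(\Sigma\hat B)\big)^{1/2}\le\sqrt{n\bar V}.$$
The same bound holds for $\Theta$.

Apply (11) to the direction of each nonzero row of $\hat\Theta$ and of $\Theta$, multiply by the row norm, and sum. The middle terms add up to $G/2$ for $\hat\Theta$ and vanish for $\Theta$. Hence (10) yields
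$$\operatorname{tr}(D^T\hat KD)+G\le C\big(\tau\sqrt{n\bar V}+\tau^2\bar V^2/\lambda^2\big).\tag{12}$$

Now take $s=cr/(L\log^2(2r))$ with $c$ small. Outside an event of probability $\delta/6$,
$$z^TKz\le2z^T\hat Kz+\|z\|_1^2/s\qquad\text{for all }z.$$
For $s\ge1$ this follows from (F3) by homogeneity. For $s<1$ it follows from $|K_{it}|\le1$. Apply it to the columns $d_t$ of $D$. Minkowski's inequality gives $\sum_t\|d_t\|_1^2\le\Omega(D)^2\le4\bar V^2/\lambda^2$. Combining this with (9) and (12) completes the proof. □

**Corollary 1.** *Let $\kappa\ge1$ and $0<\varepsilon\le1$. If $r\ge C(\sqrt\kappa L/\varepsilon^2+\kappa/\varepsilon)$, then $|\hat V-V|\le\varepsilon V$ with probability at least $1-\delta$. If also $r\ge C\kappa L\log^2(2r)/\varepsilon$, then $f_2(P,\hat\Theta)\le(1+\varepsilon)V$ with probability at least $1-2\delta$.*

**Proof.** Divide the bounds of Theorems 1 and 2 by $V$, and use $n/V\le2\sqrt\kappa$ and $V/\lambda^2\le\kappa$. The first conclusion supplies $\bar V\le2V$ for the second. □

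For the $\ell_1$ loss, multiplying a certificate by a matrix can violate $\|h\|_\infty\le1$. Scalar rescaling remains available.

**Theorem 3.** *For every dataset, every $\lambda>0$ and every $r\ge1$, with probability at least $1-\delta$,*
$$|\hat W-W|\le C\,(n+\sqrt\kappa\,W)\sqrt{L/r}.$$

**Proof.** We may assume $\tau=\sqrt{L/r}\le1$, since $0\le W,\hat W\le\sqrt2n$. At a minimizer $\Theta$ of $f_1(P,\cdot)$,
$$\|g-\Theta^Tg\|_1\le\sqrt2\big(n+\sqrt n\,\Omega(\Theta)\big)\le\sqrt2(n+\sqrt\kappa\,W).$$
Applying (F2) to $f_1(P_r,\Theta)$ bounds $\hat W-W$ from above.

For the other direction, write the loss as the maximum of $\mathbb E\langle h,g-\Theta^Tg\rangle$ over the weak-* compact set of functions $h$ with $\|h\|_\infty\le1$. The minimax theorem provides a feasible $h$ in this set with $\mathbb E\langle h,g\rangle=W$. By (F2),
$$\max_i\|\mathbb E_{P_r}[g_ih]\|\le\lambda+C\tau\sqrt n,\qquad\mathbb E_{P_r}\langle h,g\rangle\ge W-Cn\tau.$$
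Lemma 1 with $\gamma=C\tau\sqrt\kappa$ gives $\hat W\ge W-Cn\tau-\gamma W$. The total failure probability is at most $2(n+2)e^{-L}\le\delta$. □

## 4. Worst-case examples

Three explicit datasets show that the rates of Theorems 1 and 3 are attained.

**Theorem 4.** *There are absolute constants $n_0,\lambda_0$ such that the following holds for $n\ge n_0$, $\;1\le r\le\sqrt n$ and $\lambda_0\le\lambda\le\sqrt n/10$.*

*(a) For each of the kernels $e^{-\|x-x'\|^2/2}$ and $e^{-\|x-x'\|_1}$,*
$$\sup_{x_1,\dots,x_n}\mathbb E|\hat V-V|\asymp n\min\left\{1,\ \sqrt{\frac{\log n}r}+\frac\kappa r\right\}.$$

*(b) Over all kernels in Data Model 1,*
$$\sup_{k,\,x_1,\dots,x_n}\mathbb E|\hat W-W|\asymp n\min\left\{1,\ \sqrt{\frac{\kappa\log n}r}\right\}.$$

*The suprema allow any ambient dimension, and the implied constants are absolute.*

The upper bounds follow by integrating the tails in Theorems 1 and 3 and using $W,\hat W\le\sqrt2n$. The rest of this section proves the lower bounds. In each case we bound the true value from below by a feasible $h$, and the expected proxy value from above by a sample-dependent $\Theta$. Throughout, $\kappa\ge100$ and $\lambda\ge1$.

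### 4.1. Data

For part (a), divide the indices into $q=\lfloor n/N\rfloor$ blocks of size $N$ and leftover singletons. Our choices of $N$ satisfy $qN\ge n/2$. Let $b(i)$ label the block or singleton containing $i$, and set
$$x_i=R\,e_{b(i)}+a\,e_{n+i}\in\mathbb R^{2n}.$$
For both kernels, the coordinates of $\zeta$ are independent, symmetric and have a density. By the Riemann–Lebesgue lemma, as $R\to\infty$ the law of $g$ converges to that of
$$g_i=\sqrt2\sin(\beta_{b(i)}+\alpha_i),\qquad\alpha_i=a\zeta_{n+i}.\tag{13}$$
Here the phases $\beta_b$ are uniform on $[0,2\pi)$, and all the variables $\beta_b,\alpha_i$ are independent.

Since $V(Q)$ is a bounded continuous function of second moments, $V$ and $\mathbb E\hat V$ converge too. It therefore suffices to bound $V-\mathbb E\hat V$ from below under (13).

For a singleton $i$ we take $h_i=g_i$ and set its row and column of $\Theta$ to zero. Its constraint holds because $\lambda\ge1$, and it does not affect the other constraints. It contributes $\frac12$ to both bounds, so we omit singletons below.

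Two of the examples use the following weights. Put
$$\eta=\min\Big\{\tfrac12,\ \sqrt{\log n/(12r)}\Big\}\ge\tfrac14n^{-1/4}.$$
For a variable $Y\in[-1,1]$ with sampled copies $Y^{(1)},\dots,Y^{(r)}$, let $\Lambda(Y)=\prod_j\big(1+\eta(Y^{(j)}-\mathbb EY)\big)$. Then
$$\Lambda\ge0,\qquad\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^2\le(1+\eta^2)^r\le n^{1/12}.\tag{14}$$

### 4.2. Repeated points

Take $a=0$ and $N=\lceil4\lambda^2\rceil$. Then $\mu=\lambda/\sqrt N\in[1/\sqrt5,1/2]$ and $q-1\ge\kappa/10$. The choice $h_i=\mu g_i$ is feasible and contributes $\mu-\mu^2/2$ per point.

Write $g_b$ for the common feature of block $b$. Let $A$ be the $q\times q$ empirical second-moment matrix of these features, $Z$ its off-diagonal part, and $y=(q-1)/r$. Then $\mathbb E\operatorname{tr}A=q$ and $\mathbb E\operatorname{tr}(ZA)=\mathbb E\|Z\|_F^2=qy$. Also,
$$\sum_{d\ne b}Z_{bd}\,g_d^{(1)}=\frac1r\sum_jg_b^{(j)}\sum_{d\ne b}g_d^{(j)}g_d^{(1)}.$$
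By independence, the second moment of this expression is at most $[(r-1)(q-1)+2(q-1)^2]/r^2$. Summing over $b$ gives $\mathbb E\operatorname{tr}(ZAZ)\le q(y+2y^2)$.

For $\nu>0$, put $T=(1-\mu)I+\nu Z$ and $\theta_{it}=T_{b(i)b(t)}/N$. The proxy cost is
$$\frac N2\operatorname{tr}\big((\mu I-\nu Z)A(\mu I-\nu Z)\big)+N\mu\sum_b\sqrt{(1-\mu)^2+\nu^2\|z^b\|^2}.$$
Bound each square root by $1-\mu+\nu^2\|z^b\|^2/(2(1-\mu))$, and use $\mu\le1-\mu$. The expected cost per point is then at most
$$\mu-\mu^2/2-\mu\nu y+\nu^2(y+y^2).$$
Choosing $\nu=\mu/(2(1+y))$ yields
$$V-\mathbb E\hat V\ge qN\frac{\mu^2y}{4(1+y)}\ge cn\min\{1,\kappa/r\}.\tag{15}$$

**Remark 4.** Suppose $y$ is small, and take $\nu=y^{-1/2}$ instead. The same moment bounds show that both objectives have expectation $O(n)$ at this $\Theta$, while
$$\mathbb E[f_2(P,\Theta)-f_2(P_r,\Theta)]\ge qN(\mu\sqrt y-y).$$
The objectives themselves thus differ by order $n\sqrt{\kappa/r}$. For $\log n\ll\kappa\ll r$, this is much larger than the gap between their minima.

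### 4.3. Equidistant clusters

If $\kappa>r$, then (15) already proves part (a). Assume $\kappa\le r$, and take $N=\lfloor16\lambda^2\rfloor-8$, so that $N\ge\lambda^2\ge\sqrt n$.

Choose $a$ with $\mathbb E\cos\alpha_i=1/\sqrt2$. Then $v=\operatorname{Var}(\cos\alpha_i)$ equals $1/8$ for the Gaussian kernel and $1/4$ for the Laplacian kernel. Moreover, $\mathbb E[g_i\mid\beta_b]=\sin\beta_b$ for $i$ in block $b$.

Let $h_i=g_i-\frac12\sin\beta_{b(i)}$. The value $\mathbb E[g_ih_t]$ is $3/4$ for $t=i$, is $1/4$ for other $t$ in the same block, and is zero otherwise. Hence $\|\mathbb E[g_ih]\|^2=(N+8)/16\le\lambda^2$. Since $\mathbb Eh_i^2=5/8$, this feasible choice contributes $7/16$ per point.

Let $\Lambda_i=\Lambda(\cos\alpha_i)$ and $w=1+\sqrt2v\eta$. Set $\theta_{it}=\Lambda_i/(2Nw)$ when $i,t$ share a block, and zero otherwise. Fix a sampled feature and suppress its superscript. The residual of point $t$ in block $b$ is
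$$h_t-\sum_{i:\,b(i)=b}\chi_i,\qquad\chi_i=\frac{\Lambda_ig_i/w-\sin\beta_b}{2N}.$$

Condition on all the phases. By the symmetry of $\alpha_i$, the conditional mean of $\Lambda_ig_i$ is $w\sin\beta_b$. So the $\chi_i$ are conditionally independent and centered, and $\chi_i$ is conditionally independent of $h_t$ for $i\ne t$. By (14), $\mathbb E\chi_i^2\le n^{1/12}/N^2$ and $\mathbb E|\chi_i|\le2/N$. As $|h_t|\le2$, the expected loss per point is at most $5/16+Cn^{1/12}/N$.

The expected penalty per point is $\lambda/(2w\sqrt N)\le(1+5/N)/(8w)$. Since $n^{1/12}/N\le n^{-5/12}=o(\eta)$, for large $n$ we obtain
$$V-\mathbb E\hat V\ge qN\Big(\frac{w-1}{8w}-Cn^{-5/12}\Big)\ge cn\eta.$$
The larger of this bound and (15) proves Theorem 4(a). □

### 4.4. Skewed clusters with decoys

For part (b), we build blocks whose reconstruction benefits from a constant shift. A small set of decoy points can supply that shift, and sampling makes the decoys look cheaper than they are.

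Let $c_*=\mathbb E[\sqrt2\sin\beta]=2\sqrt2/\pi$. Use $n_d=\lceil n^{2/3}\rceil$ decoys, $q$ blocks of size $N$, and leftover singletons, where
$$N=\lfloor36\lambda^2/c_*^2\rfloor-15,\qquad q=\lfloor(n-n_d)/N\rfloor.$$
We have $\lambda^2\le N\le45\lambda^2$. For large $n$, it follows that $qN\ge n/2$ and $q\ge\kappa/90$.

Define a random sign vector $\sigma\in\{\pm1\}^n$, independently across blocks, decoys and singletons:

- In block $b$, draw $z_b\in\{0,1\}$ with $\mathbb P\{z_b=1\}=2/3$. If $z_b=0$, all its signs are $-1$. If $z_b=1$, they are independent with mean $1/2$.
- Each decoy has mean $\mu=1/(2\sqrt q)$.
- Each singleton has mean zero.

Let $\zeta=\pm\frac\pi2(\mathbf 1-\sigma)$, with an independent uniform overall sign. Take $k(x,x')=\mathbb E\cos(\zeta^T(x-x'))$ and $x_i=e_i\in\mathbb R^n$. This fits Data Model 1, and $g=\sqrt2(\sin\beta)\,\sigma$.

*The true value.* Let $h_t=z_b\sigma_t$ in block $b$, $\;h_t=0$ on decoys, and $h_t=\sigma_t$ on singletons. Within blocks, $\mathbb E\sigma_t=0$ and $\mathbb Eh_t=1/3$. Also, $\mathbb E[\sigma_ih_t]$ is $2/3$ for $i=t$ and $1/6$ for distinct points of one block. Therefore
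$$\frac{\|\mathbb E[g_ih]\|^2}{c_*^2}=\begin{cases}(N+15)/36&\text{for block points},\\ qN\mu^2/9=N/36&\text{for decoys},\\ 1&\text{for singletons}.\end{cases}$$
So $h$ is feasible. It contributes $2c_*/3$ per block point and $c_*$ per singleton.

*The proxy value.* For a decoy $i$, let $\Lambda_i=\Lambda(\sigma_i)$. Then
$$\mathbb E[\Lambda_i\sigma_i^{(j)}]=\mu':=\mu+\eta(1-\mu^2).$$
For each block point $t$, set $\theta_{it}=4/(3N)$ for $i$ in its block, and $\theta_{it}=\Lambda_i/(3n_d\mu')$ for decoys $i$. All other entries are zero. Each decoy and each singleton then has expected loss $c_*$.

Fix a sampled feature and a point $t$ in block $b$. The block part of $\sum_i\theta_{it}\sigma_i$ is within $4/(3\sqrt N)$ of $2z_b-4/3$ in $L_2$. By (14), the decoy part is within $n^{-7/24}/(3\mu')$ of $1/3$ in $L_2$. Furthermore, $\mathbb E|\sigma_t-(2z_b-1)|=1/3$, and $\beta$ is independent of all the signs. The expected loss per block point is thus at most
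$$c_*\Big(\frac13+\frac4{3\sqrt N}+\frac{n^{-7/24}}{3\mu'}\Big).$$
The expected penalty per block point is
$$\frac\lambda{\sqrt N}\Big(\frac43+\frac{2\mu}{3\mu'}\Big)\le c_*\Big(1+\frac8N\Big)\Big(\frac29+\frac\mu{9\mu'}\Big).$$

*The gap.* Subtracting these costs from the dual bound gives
$$W-\mathbb E\hat W\ge c_*qN\left(\frac{\mu'-\mu-3n^{-7/24}}{9\mu'}-\frac C\lambda\right)-c_*n_d.\tag{16}$$
Let $\psi=\min\{1,\sqrt{\kappa\log n/r}\}$, so that $\psi\ge n^{-1/4}$. We have $\mu'-\mu\ge3\eta/4$ and $n^{-7/24}=o(\eta)$. For large $n$, the first fraction in (16) is therefore at least $\eta/(18(\mu+\eta))\ge c\psi$.

The remaining terms satisfy $1/\lambda\le\psi\max\{1/\lambda_0,n^{-1/4}\}$ and $n_d/n=o(\psi)$. For sufficiently large $\lambda_0$ and $n_0$, the right side of (16) is at least $cn\psi$. This proves Theorem 4(b). □

## 5. Conclusion

We have replaced the guarantee (1) by bounds that (i) have absolute constants, (ii) are informative for $r\ll n$, and (iii) are sharp for the optimal values in the range of Theorem 4. For the quadratic loss, self-representation makes the dependence on the resolution $\kappa$ a second-order effect. For the $\ell_1$ loss, this gain fails in the worst case.

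Two questions remain open. The kernel in Section 4.4 is purpose-built, so the $\ell_1$ program may converge faster for the Gaussian kernel. We also do not know whether the extra logarithms in Theorem 2 are needed.
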